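# Multi-Access Communications with Energy Harvesting: A Square-Root Law for Scheduling with Unobserved Batteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** An access point (AP) that schedules $K$ out of $N$ energy harvesting (EH) nodes in each time slot (TS) is considered. A node harvests at most one unit of energy per TS into a leak-free battery of capacity $B$, and is operative with a known probability $p$. When scheduled and operative, it converts its whole battery into throughput. The AP observes only the outcomes of these transmissions. We study the largest fraction $\eta^*$ of the long-run offline throughput that the AP can guarantee, for arbitrary energy arrivals that depend neither on the schedule nor on the operative states. The offline scheduler knows all the arrivals in advance, but not the operative states. With
$$x=\frac{pKB}{N\,(1-(1-p)^B)},$$
it is proven that $\eta^*=\Theta(\min\{1,\sqrt x\})$ for all parameters, and that $\eta^*=(1+o(1))\sqrt{2x}$ as $x\to0$, uniformly in $N,K,B$ and $p$. The limit is attained by a randomised policy that uses no EH statistics, whereas round robin guarantees at most a fraction $x$. Even with independent two-state Markov EH processes of known statistics, the best fraction can be as small as $(2+o(1))\sqrt x$.

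## I. Introduction

In a large network of energy harvesting (EH) sensors, it is costly to keep the access point (AP) informed of every battery level. An AP without this information wastes channels on empty nodes while other batteries overflow. A designer needs to know how much throughput this costs, and which scheduler keeps the cost lowest.

EH systems are commonly analysed offline, with the energy arrivals known in advance; online, with only their statistics known; or in a learning setting, with neither. Blasco and Gündüz [1] formulated online scheduling with unobserved finite batteries as a partially observable Markov decision process (POMDP). They proved that the myopic policy (MP) is optimal in two special cases, and bounded the optimum in general. These results compare uninformed schedulers with one another, and so do not measure what the missing information is worth. Gul and Uysal-Biyikoglu [4] did compare with an informed scheduler, in a related model, and found that asymptotically nothing is lost if the batteries are infinite.

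We answer the question for the finite-battery network of [1]. The energy arrivals are bounded by one unit per time slot (TS) and are independent of the schedule and the operative states. Apart from this they may be non-stationary and correlated across nodes and time. The answer depends on the network through the single number $x$ defined in the abstract, which is $KB/N$ when nodes are always operative. The contributions are the following:

- We give a policy that, on every such arrival sequence, obtains a fraction $(1-o(1))\sqrt{2x}$ of the offline throughput as $x\to0$, up to an additive loss of $NB$. It knows only $N,K,B$ and $p$.
- We show that no policy that observes only transmissions guarantees more than $(1+o(1))\sqrt{2x}$. For all values of $x$, the best guarantee is $\Theta(\min\{1,\sqrt x\})$.
- For the Markov model of [1], we show that the worst-case ratio of the POMDP optimum to the fully observed optimum lies between $(\sqrt2-o(1))\sqrt x$ and $(2+o(1))\sqrt x$.
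- We show that policies that ignore the amounts delivered, such as round robin (RR), guarantee at most $x$. For $p=1$, deterministic policies guarantee at most $2x$.

Thus, in the worst case, knowing the statistics does not improve the order of the loss, while feedback and randomisation improve it from $x$ to $\sqrt x$.

Section II reviews earlier work and Section III gives the model. The policy is defined and analysed in Section IV, and the matching upper bounds are in Section V. Section VI concludes. The longer proofs are in the appendices.

## II. Related Work

Scheduling without battery information is studied in [2] for unit batteries, in [3] for larger ones, and in [1] for nodes that are operative at random. Each of these papers identifies cases in which MP is optimal among uninformed policies, and in several of them MP is a form of RR.

The closest work is [4], in which a transmission uses one unit of energy. Its policy visits the nodes in a random order and stays with a node while it can transmit. This is proven asymptotically optimal for infinite batteries and admissible arrivals. It is also observed in [4] that RR can fall to a fraction $K/N$ of the optimum. Our policy shares the idea of staying with productive nodes. With finite batteries that is not enough, since a node that pauses briefly is abandoned and then overflows.

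Restless bandit methods, such as Whittle's relaxation [5] and the approximation algorithms of [6], assume known Markov statistics and use a benchmark that is itself partially informed. Universal guarantees for power control at a single EH node, which sees its own battery, are given in [7]. In multi-queue switches the scheduler sees its buffers, and the optimal randomised competitive ratio is the constant $e/(e-1)$ [8], [9]. To our knowledge, the corresponding ratio for unobserved finite batteries had not been determined.

We borrow several standard tools. Slowing down after fruitless attempts and restarting after news is the principle of backoff [10] and of the Trickle timer [11]. The analysis uses Harris's inequality [12] and the covering argument of the Hardy–Littlewood maximal inequality. The upper bound averages over random inputs, as in [13].

## III. System Model

The network is that of [1], with general energy arrivals. In each TS the AP schedules at most $K\le N$ nodes. Each node is *operative* with probability $p\in(0,1]$, independently over nodes and TSs. A node is *active* if it is scheduled and operative, and *idle* otherwise.

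Node $i$ harvests $E_i(n)\in[0,1]$ in TS $n$. Its battery has integer capacity $B\ge1$, starts empty, and evolves as
$$B_i(n+1)=\min\{B,\;B_i(n)\,\mathbb 1_{i\text{ idle in TS }n}+E_i(n)\}.$$
An active node delivers $B_i(n)$ units of throughput. The array $E=(E_i(n))$ is arbitrary but fixed in advance. Random arrivals that are independent of the operative states and of the AP's random choices are covered by averaging.

A *blind* policy observes only which scheduled nodes were active and how much they delivered. An *offline* policy also knows $E$. Neither knows the current or future operative states. Let $R^\pi_T(E)$ be the expected throughput of policy $\pi$ in $T$ TSs, and let $R^*_T(E)$ be its maximum over offline policies.

**Definition 1.** A blind policy $\pi$ has *efficiency* $\eta$ if there is a constant $C$ such that $R_T^\pi(E)\ge\eta R^*_T(E)-C$ for all $T$ and $E$. The supremum of the efficiencies of blind policies is $\eta^*=\eta^*(N,K,B,p)$.

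We write
$$r\triangleq1-(1-p)^B,\qquad x\triangleq\frac{pKB}{rN}.$$
Since $1-pB\le(1-p)^B\le1/(1+pB)$, we have
$$\max\{1,pB\}\le pB/r\le1+pB.\tag{1}$$
All constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

Harvested energy that does not overflow is said to be *stored*. The total stored energy exceeds the throughput by at most $NB$. The amount $E_i(n)$ is stored in full if $n\le B$, or if node $i$ is active in one of the TSs $n-B+1,\dots,n$.

Fix a node and a starting TS $n_0$. Let $e(m,n)$ be the energy it harvests in TSs $m,\dots,n-1$. For $S=\{n_1<\dots<n_k\}$ with $n_1\ge n_0$, define
$$y_S(n_j)\triangleq\min\{B,e(n_{j-1},n_j)\},\qquad f(S)\triangleq\sum_{j=1}^k y_S(n_j).$$
If the node is active exactly in $S$, its throughput from $n_0$ on is at least $f(S)$, with equality if the battery is empty at $n_0$. Given $\varepsilon>0$, a TS $n$ is *near* a set $P$ if $e(\min\{m,n\},\max\{m,n\})\le\varepsilon B$ for some $m\in P$.

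**Lemma 1.**

(a) The function $f$ is monotone, and $f(A)\ge\sum_{n\in A\cap S}y_S(n)$ for all $A$ and $S$.

(b) If every TS of $A$ is near $P$, then $f(A)\le(1+2\varepsilon)f(P)+\varepsilon B$.

(c) If $\mathcal O$ is the set of operative TSs among $n_0,\dots,n_0+\ell$, then $\mathbb E f(\mathcal O)\le r\ell$.

*Proof.* (a) Monotonicity follows from the subadditivity of $\min\{B,\cdot\}$. Hence $f(A)\ge f(A\cap S)$, and $y_{A\cap S}(n)\ge y_S(n)$ for $n\in A\cap S$.

(b) Compare $f(A\cup P)$ with $f(P)$ between consecutive points of $\{n_0\}\cup P$. If the energy harvested there is at most $B$, both collect all of it. Otherwise $f(P)$ collects $B$. Every point of $A$ in the interval is within energy $\varepsilon B$ of one of its ends, so $f(A\cup P)$ collects at most $B+2\varepsilon B$. After the last point of $P$ it collects at most $\varepsilon B$.

(c) TS $n_0$ contributes nothing. A later TS is operative with probability $p$. Its term is then stochastically bounded by $\min\{B,X\}$ with $X$ geometric of mean $1/p$, and $\mathbb E\min\{B,X\}=r/p$. ∎

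## IV. The Sample-and-Track Policy

The sample-and-track (ST) policy spends most channels sampling nodes at random. Nodes that deliver energy are put on a list, and are revisited at a rate inversely proportional to the time since they last delivered. Conflicts are resolved by seniority on the list.

Throughout this section $x\le x_0$, where $x_0$ is a sufficiently small absolute constant.

### A. Definitions

Let $\varepsilon\triangleq x^{1/34}$, and set
$$w\triangleq\max\{1,\lfloor\varepsilon^2pB\rfloor\},\quad F\triangleq w\Big\lceil\frac{B}{\varepsilon rw}\Big\rceil,\quad\lambda\triangleq\frac{pKF}{N},\quad\Gamma\triangleq pKFB,$$
$$J\triangleq\lceil\varepsilon Kw\rceil,\quad I\triangleq\Big\lfloor\frac\varepsilon\lambda\Big\rfloor,\quad H\triangleq\Big\lceil\frac1{\varepsilon\lambda}\Big\rceil,\quad G\triangleq\Big\lceil\frac1{\varepsilon^2\lambda}\Big\rceil,$$
$$\mu\triangleq\varepsilon^{-2},\qquad L\triangleq\varepsilon^{-4},\qquad M\triangleq2L/\varepsilon .$$
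From (1) and these definitions,
$$\frac B\varepsilon\le rF\le\frac{2B}\varepsilon,\qquad\frac{rF}\lambda=\frac Bx,\qquad\frac1\varepsilon\le\frac{pF}w\le\frac6{\varepsilon^3}.\tag{2}$$
In particular $x/\varepsilon\le\lambda\le2x/\varepsilon$, so $G$ is polynomial in $1/\varepsilon$. For small $x_0$ we therefore have
$$\max\{\lambda,K/N\}\le\varepsilon,\qquad M/G\ge\lambda,\qquad Ge^{-1/\varepsilon}\le\varepsilon,\qquad1+\ln(GI)\le1/\varepsilon.\tag{3}$$

Time is divided into *frames* of $F$ TSs. A *seat* is a channel together with a residue class of TSs modulo $w$. The $Kw$ seats are numbered in a fixed order.

**Definition 2 (ST policy).** When a node delivers $y$, the AP *refreshes* it with probability $1-e^{-\mu y/B}$ if $y<B$, and with probability one if $y=B$. A refreshed node joins the end of an initially empty list, or keeps its place if it is already listed. Nodes that join in the same TS are ordered by channel.

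The *age* of a listed node in frame $b$ is $b-\sigma$, where $\sigma<b$ is the latest earlier frame in which it was refreshed. Let the $U_i(b)$ be independent and uniform on $[0,1]$. In frame $b$ the AP proceeds as follows.

1. It removes from the list all nodes of age greater than $G$, and deletes their requests.
2. It opens a *request* for each listed node $i$ that has none and satisfies $U_i(b)\le M/\text{age}$.
3. It gives seats, in list order, to the first $J$ nodes with requests, or to all of them if there are fewer. A seated node is scheduled in all $F/w$ TSs of its seat. Its request is closed at the end of the frame if it has been active. All other requests persist.
4. For each remaining pair of a TS and a channel, it draws one of the $N$ nodes uniformly at random. That node is scheduled unless it is listed or was already drawn in this TS.

A frame is *busy* if $J$ nodes are seated in it.

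**Remark 1.** In [1] exactly $K$ nodes are scheduled. Channels that ST leaves unused can be filled arbitrarily. By Lemma 1(a) this does not reduce the throughput. The AP recovers the amount that ST would have observed as the minimum of $B$ and the node's total delivery since its previous activity under ST.

A listed node is scheduled only through a seat, and seats go by list order. This gives the following property.

**Property 1.** Take an initial segment of the list at any moment. The evolution of its members, each up to its removal, depends only on their present states and on their own arrivals, operative states and random variables.

For the analysis we generate the refreshes differently. *Mark* TS $n$ of node $i$ with probability $1-e^{-\mu E_i(n)/B}$, independently of everything else. Refresh an active node if it delivers $B$, or if one of the TSs from its previous activity up to the preceding TS is marked. Before its first activity, all earlier TSs count. A delivery $y<B$ equals the energy harvested in those TSs, and different deliveries use disjoint TSs. Hence this rule has the law in Definition 2. A frame is *marked* for a node if it contains one of the node's marked TSs.

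**Property 2.** If frame $t$ is marked for a node and the node is active in a later frame, then by that activity it has been refreshed in frame $t$ or later.

We set $E_i(n)=0$ outside $1\le n\le T$, and let ST run over all integer times. Its list is empty before TS 1. Its total expected throughput $R_\infty$ is at most $R^{\rm ST}_T(E)+NB$.

**Definition 3.** A *window* is a block of $G$ consecutive frames, which we number $1,\dots,G$. Its *extension* consists of frames $1,\dots,G+H$. The marks of a node are *typical* if it harvests at most $\varepsilon B$ in every run of consecutive unmarked frames of the window.

For each starting frame, the shortest run with energy above $\varepsilon B$ is unmarked with probability at most $e^{-\mu\varepsilon}$. By (3), the marks of a node are typical with probability at least $1-\varepsilon$.

Within a window, $f$ is taken with $n_0$ equal to the window's first TS. Run an optimal offline policy independently of ST, and let $S_i$ be the set of TSs of the window in which it makes node $i$ active. Let $e_i$ be the energy that node $i$ harvests in the window. Define the deterministic quantities
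$$Y_i(s)\triangleq\mathbb E\sum_{n\in S_i\cap\text{frame }s}y_{S_i}(n),\qquad h_i\triangleq\min\{B,e_i\},\qquad V_i\triangleq h_i+\sum_{s=1}^GY_i(s).$$
At most $B$ is carried into a frame, so Lemma 1 and (2) give
$$Y_i(s)\le B+rF\le(1+\varepsilon)rF,\qquad\sum_iY_i(s)\le\Gamma.\tag{4}$$

**Definition 4.** Let $t_0<t_1<\cdots$ be the marked frames of a node in the window, and put $d_j(s)\triangleq s-t_j+1$. For $t_0+2\le s\le G$ define
$$q(s)\triangleq\prod_{j\ge1:\;t_j\le s}\min\Big\{1,\frac{L\,d_j(s)}{d_{j-1}(s)}\Big\},\qquad Q(s)\triangleq\lambda\min\{s-t_0-1,I\}\,q(s).$$

The factor in front of $q(s)$ estimates the probability that ST has found the node before frame $s$. The factor $q(s)$ estimates the probability that ST has not lost track of it during its pauses.

### B. Proof of the efficiency of ST

Lemma 2 shows that busy frames are paid for by throughput. Lemmas 3 and 4 justify the two factors of $Q$. Lemma 5 is the key estimate: no pattern of pauses creates appreciably more frames of small $Q$ than one uninterrupted burst does. Lemma 6 combines these results over a window.

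**Lemma 2.** The total number $Z_\infty$ of busy frames satisfies $\Gamma\,\mathbb EZ_\infty=O(\varepsilon^{-12})R_\infty$.

*Proof.* A delivery $y$ causes a refresh with probability at most $\mu y/B$, so the expected number of refreshes is at most $\mu R_\infty/B$. The expected number of requests is at most $\sum_{a=1}^GM/a\le M/\varepsilon$ times this. By (2), a seated node is active during its frame with probability at least $1-e^{-1/\varepsilon}\ge1/2$, and this closes a request. Hence
$$J\,\mathbb EZ_\infty\le\frac{2M\mu}{\varepsilon B}R_\infty .$$
Finally, $\Gamma/(JB)\le pF/(\varepsilon w)\le6\varepsilon^{-4}$. ∎

Fix a node $i$. Let $\mathcal F_k$ be generated by the marks of all nodes and by everything that happens before frame $k$. Let $W_k$ be the event that node $i$ is active in frame $k$ and that, if it is listed after step 1 of that frame, $U_i(k)\le\lambda$.

If $W_k$ occurs and $t_0<k\le G$, then by Property 2 the node is listed from that activity to the end of the window. We then call a frame $s\in(k,G]$ *open* if fewer than $J$ nodes ahead of node $i$ have requests in frame $s$.

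**Lemma 3.** For every frame $k$,
$$\lambda\big(1-3\varepsilon-\Pr(k\text{ busy}\mid\mathcal F_k)\big)\le\Pr(W_k\mid\mathcal F_k)\le\lambda.$$
If $t_0<k<s\le G$, then
$$\Pr(W_k,\ s\text{ open}\mid\mathcal F_k)\ge\lambda\big(1-3\varepsilon-\Pr(k\text{ busy}\mid\mathcal F_k)-\Pr(s\text{ busy}\mid\mathcal F_k)\big).$$

*Proof.* See Appendix A. ∎

Let $\mathcal H_k$ be generated by $\mathcal F_{k+1}$ and by all the operative states and variables $U_j(b)$ of the nodes $j\ne i$. On $W_k$, it determines the open frames, by Property 1.

**Lemma 4.** Let the marks of node $i$ be typical, and let $t_0<k\le G$. On $W_k$, the expected throughput of node $i$ in the window, given $\mathcal H_k$, is at least
$$(1-O(\varepsilon))\sum_{s\in(k,G]\text{ open}}q(s)Y_i(s)-\varepsilon B.$$

*Proof.* See Appendix B. ∎

**Lemma 5.** For every nonempty set of marked frames and every $0\le z<\lambda I$,
$$\#\{s:\ t_0+2\le s\le G,\ Q(s)\le z\}\le(1+O(\varepsilon))\,z/\lambda.$$

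*Proof.* See Appendix C. ∎

**Lemma 6.** The expected throughput of ST in the extension of a window is at least
$$(1-O(\varepsilon))\sqrt{2x}\sum_iV_i-O(\varepsilon^{-4})\sqrt x\;\Gamma\;\mathbb E[\text{number of busy frames in the extension}].$$

*Proof.* Condition on the marks of all nodes. Let $\beta(b)$ be the probability that frame $b$ is busy, let $Z\triangleq\sum_{b=1}^{G+H}\beta(b)$, and let $R_i$ be the expected throughput of node $i$ in the extension. Let $\mathcal T$ be the set of nodes with typical marks. We show that
$$\sum_iR_i\ge(1-O(\varepsilon))\sqrt{2x}\sum_{i\in\mathcal T}V_i-O(\varepsilon^{-4})\sqrt x\,\Gamma Z.\tag{5}$$
The lemma follows by averaging over the marks, since $V_i$ is deterministic and $\Pr(i\in\mathcal T)\ge1-\varepsilon$.

By (4), $\sum_iV_i\le NB+\Gamma G\le2\Gamma G$. Since $G/I=O(\varepsilon^{-3})$, inequality (5) is trivial when $Z>\varepsilon I$. Assume from now on that $Z\le\varepsilon I$.

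*Step 1: bad frames.* Call $s\le G$ *bad* if $\sum_{b=a}^s\beta(b)>\varepsilon(s-a+1)$ for some $1\le a\le s$, and *good* otherwise. Take the last bad frame with its interval $[a,s]$, and repeat to the left of $a$. The resulting intervals are disjoint and cover all bad frames. Hence there are at most $Z/\varepsilon$ bad frames.

*Step 2: energy left in the battery.* Fix $i\in\mathcal T$. Let $\theta$ be the probability that none of $W_{G+1},\dots,W_{G+H}$ occurs. By Lemma 3, $W_k$ is the first of these events to occur with probability at least $\lambda((1-3\varepsilon)\theta-\beta(k))$. Summing over $k$ gives
$$1\ge\lambda H(1-3\varepsilon)\theta-\lambda Z.$$
Since $\lambda H\ge1/\varepsilon$ and $\lambda Z\le1$, we get $\theta=O(\varepsilon)$.

If the node is active in one of these $H$ frames, its throughput in the extension is at least $h_i$, by Lemma 1(a). So $R_i\ge(1-O(\varepsilon))h_i$. If $e_i<B$, then $V_i\le2h_i$, and hence $R_i\ge\sqrt{2x}\,V_i$.

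*Step 3: tracking.* Now let $e_i\ge B$. By typicality the node has a marked frame. Let $\nu$ be the first $k$ with $t_0<k\le\min\{t_0+I,G\}$ for which $W_k$ occurs, and let $\nu=\infty$ if there is none. Lemma 3 gives $\Pr(\nu<\infty)\le\lambda I\le\varepsilon$. For $k$ in this range and $k<s\le G$, it also gives
$$\Pr(\nu=k,\ s\text{ open})\ge\lambda\big(1-4\varepsilon-\beta(k)-\beta(s)\big).$$

Let $s\ge t_0+2$ be good, and let $m=\min\{s-t_0-1,I\}$. Then $\beta(s)\le\varepsilon$, and
$$\sum_{k=t_0+1}^{t_0+m}\beta(k)\le\min\{\varepsilon(s-t_0),Z\}\le2\varepsilon m.$$
Hence $\Pr(\nu<s,\ s\text{ open})\ge(1-7\varepsilon)\lambda m$. We use Step 2 on the event $\{\nu=\infty\}$ and Lemma 4 on each event $\{\nu=k\}$. This gives
$$R_i\ge(1-O(\varepsilon))\Big(B+\sum_{s\ge t_0+2\text{ good}}Q(s)Y_i(s)\Big).\tag{6}$$

*Step 4: the battery pays for the frames of small $Q$.* Let $c=(1-C_0\varepsilon)\sqrt{2x}$, and note that $c<\lambda I$. By (4), Lemma 5 and (2),
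$$\sum_{s\ge t_0+2}(c-Q(s))^+Y_i(s)\le(1+O(\varepsilon))\,rF\int_0^c\frac z\lambda\,dz=(1+O(\varepsilon))\frac{Bc^2}{2x}.$$
This is at most $(1-\varepsilon)B$ if the absolute constant $C_0$ is large enough. Moreover, by typicality and (4),
$$c\Big(h_i+\sum_{s\le t_0+1}Y_i(s)\Big)\le c\,\big(B+\varepsilon B+2(1+\varepsilon)rF\big)\le\varepsilon B.$$
Inserting $Q(s)\ge c-(c-Q(s))^+$ in (6), we obtain
$$R_i\ge(1-O(\varepsilon))\,c\,\Big(V_i-\sum_{s\text{ bad}}Y_i(s)\Big).$$

By Step 2 this also holds when $e_i<B$. Sum over $i\in\mathcal T$. By Step 1 and (4), the bad frames contribute at most $\Gamma Z/\varepsilon$ in total. This proves (5). ∎

**Theorem 1.** If $x\le x_0$, then for every horizon $T$ and every arrival array $E$ with entries in $[0,1]$,
$$R_T^{\rm ST}(E)\ge\big(1-O(x^{1/34})\big)\sqrt{2x}\;R_T^*(E)-NB.$$

*Proof.* Partition time into windows. Add the first TS of every window to the set of TSs in which the offline policy makes node $i$ active. By Lemma 1(a), the node's throughput does not decrease. It now splits into one part for each window, and that part is at most $f(S_i)+h_i$. Thus the sum of $\sum_iV_i$ over the partition is at least $R_T^*(E)$.

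The set of all windows consists of $G$ such partitions, and every frame lies in $G+H$ extensions. Summing Lemma 6 over all windows and dividing by $G+H=(1+O(\varepsilon))G$ gives
$$R_\infty\ge(1-O(\varepsilon))\sqrt{2x}\,R_T^*(E)-O(\varepsilon^{-4})\sqrt x\,\Gamma\,\mathbb EZ_\infty.$$
By Lemma 2 and $\sqrt x=\varepsilon^{17}$, the last term is $O(\varepsilon)R_\infty$. The claim follows from $R_\infty\le R_T^{\rm ST}(E)+NB$. ∎

## V. Upper Bound on the Performance of Blind Scheduling Policies

The hard inputs are bursts at an unpredictable node. A short burst is mostly saved by the battery, and a long one is eventually found. The worst length lies in between.

**Theorem 2.** If $x\le1/4$, then $\eta^*\le(1+O(\sqrt x))\sqrt{2x}$.

*Proof.* Divide time into blocks of $\ell$ TSs, and put $v=r\ell/B$, so that $pK\ell/N=xv$. In each block a *target* node is chosen uniformly and independently. It harvests one unit in every TS of the block, and the other nodes harvest nothing.

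An offline policy can always schedule the target. From the $B$th TS of the block onwards, each unit is then stored with probability at least $r$. So this policy stores at least $r\ell-B=B(v-1)$ per block in expectation.

Now take a blind policy. Until the target is first active, the policy acts as it would if nothing were harvested in the block, and that run is independent of the target. Hence the target is first active in the $u$th TS of the block with probability at most $pK/N$. At most $B$ is stored before this first activity, or in the whole block if there is none. By Lemma 1(c), at most $r(\ell-u)+B$ is stored from then on, in expectation. The expected energy stored in the block is therefore at most
$$B+\frac{pK}N\sum_{u=1}^\ell\big(B+r(\ell-u)\big)\le B\Big(1+xv+\frac{xv^2}2\Big).$$

Average Definition 1 over these arrivals and let the number of blocks grow. For $v>1$ this gives
$$\eta^*\le\frac{1+xv+xv^2/2}{v-1}.$$
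Since $r/B\le1$, we can choose $\ell$ with $\sqrt{2/x}\le v\le\sqrt{2/x}+1$, which proves the claim. ∎

We can now state the main result.

**Theorem 3 (Square-root law).** In the model of Section III,
$$\eta^*=\Theta(\min\{1,\sqrt x\})\quad\text{for all }N,K,B,p,$$
and
$$\eta^*=\big(1+O(x^{1/34})\big)\sqrt{2x}\quad\text{as }x\to0,$$
uniformly in $N,K,B$ and $p$.

*Proof.* Given Theorems 1 and 2 and the bound $\eta^*\le1$, it remains to bound $\eta^*$ below by a constant when $x>x_0$. Schedule $K$ uniformly random nodes in every TS.

If $pB\le1$, apply Lemma 1(a) with $S$ the set of all operative TSs of a node. Each of them is used with probability $K/N$, and no policy obtains more than $f(S)$. So the efficiency is at least $K/N$, which is at least $x/2$ by (1).

If $pB>1$, each arrival is stored in full with probability at least $1-(1-pK/N)^B\ge1-e^{-x/2}$, again by (1).

In both cases $\eta^*\ge1-e^{-x/2}$. ∎

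The loss is not an artefact of adversarial arrivals. In the model of [1, Sec. III], the processes $E_i(\cdot)$ are independent copies of a Markov chain on $\{0,1\}$ with known transition probabilities $p_{11}\ge p_{01}$. A node that is active in TS $n$ also reports its EH state, which is $E_i(n-1)$. We take the chains to be stationary. Let $\rho$ be the optimal long-run average throughput of this POMDP, divided by the optimum when the AP sees all current EH states and battery levels.

**Theorem 4.** For $x\le x_0$,
$$\big(1-O(x^{1/34})\big)\sqrt{2x}\;\le\inf_{0<p_{01}\le p_{11}<1}\rho\;\le\;\big(1+O(\sqrt x)\big)\,2\sqrt x.$$

*Proof.* An offline policy can imitate a fully observed one, so the lower bound follows from Theorem 1. For the upper bound, let $v=1/\sqrt x$, $\ell=vB/r$ and $p_{11}=1-1/\ell$, and let $p_{01}\to0$.

A *burst* is a maximal run of TSs with $E_i(n)=1$. It is *discovered* at the node's first activity during it. Bursts begin at total rate at most $Np_{01}$, and at most $B$ is stored in a burst while it is undiscovered.

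Given the AP's observations, a scheduled node is in a burst that began after its previous activity with probability at most $\sum_{k\ge0}p_{01}p_{11}^k=p_{01}\ell$. Discoveries therefore occur at rate at most $pKp_{01}\ell$. The remainder of a discovered burst has mean length $\ell$. By Lemma 1(c), at most $B+r\ell$ is stored in it in expectation. So the POMDP optimum is at most
$$Np_{01}B+pKp_{01}\ell(B+r\ell)=Np_{01}B\,(1+xv+xv^2).$$

A fully informed AP can schedule nodes with $E_i(n-1)=1$. Suppose node $i$ harvests in all of the TSs $n-B,\dots,n$, and no other node harvests in any of them. Then $E_i(n)$ is stored with probability at least $r$. As $p_{01}\to0$, this event has probability $(1-o(1))\,p_{01}\ell\,(1-1/\ell)^B$. The fully observed optimum is thus at least $(1-o(1))Np_{01}B(v-1)$.

Hence $\inf\rho\le(1+xv+xv^2)/(v-1)=(1+O(\sqrt x))\,2\sqrt x$. ∎

Finally, ST needs to react to deliveries, and for $p=1$ it needs to randomise.

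**Theorem 5.** A blind policy whose decisions do not depend on the amounts delivered has efficiency at most $x$. If $p=1$, a deterministic blind policy has efficiency at most $2x$.

*Proof.* In the first case, some node is scheduled at most $KT/N$ times in expectation, whatever the arrivals. Let only this node harvest, one unit per TS. The policy obtains at most $pBKT/N=xrT$, while $R_T^*\ge rT-O(B)$.

In the second case $x=KB/N$, and we may assume $N\ge2K$. Use blocks of $\ell=\lceil N/K\rceil-1$ TSs. In each block, some node would not be scheduled if nothing were harvested in that block. Let only that node harvest, one unit per TS. The policy stores at most $B$ in the block, an offline policy stores $\ell$, and $B/\ell\le2x$. ∎

The first class includes RR, the random policy, and the rule that schedules the nodes that have been idle longest. The last of these is the form that MP takes in [1, Sec. IV].

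## VI. Conclusions

We have determined the worst-case cost of not observing the batteries in a multi-access EH network with a linear rate function and bounded, exogenous energy arrivals. A blind AP can guarantee a fraction $\Theta(\min\{1,\sqrt x\})$ of the offline throughput, and this fraction is asymptotic to $\sqrt{2x}$ as $x\to0$. For always-operative nodes and a small target fraction $\eta$, the resources required are thus $KB\approx\eta^2N/2$, whereas RR needs $KB\ge\eta N$.

The parameters of ST were chosen to simplify the proof. The threshold $x_0$ is very small, and the exponent $1/34$ has not been optimised. We have not determined the exact value of $\eta^*$ for moderate $x$, nor the constant between $\sqrt2$ and $2$ in Theorem 4.

## Appendix A

We prove Lemma 3. All probabilities are conditional on $\mathcal F_k$, which determines whether node $i$ is listed after step 1 of frame $k$. We prove the upper bound and the lower bound that involves $s$. The other lower bound follows by omitting every condition on frame $s$.

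*Case 1: node $i$ is listed.* Clearly $\Pr(W_k)\le\lambda$. Its age is at most $G$, so by (3) it has a request whenever $U_i(k)\le\lambda$.

Consider the nodes now ahead of it, each up to its removal. Let $D$ be the event that fewer than $J$ of them have requests in frame $k$, and fewer than $J$ in frame $s$. This event holds if neither frame is busy. By Property 1, the evolution of these nodes is independent of $U_i(k)$ and of the operative states of node $i$.

On $D\cap\{U_i(k)\le\lambda\}$ the node is seated, and it is then active with probability at least $1-e^{-1/\varepsilon}\ge1-\varepsilon$. Thus
$$\Pr(W_k,\ s\text{ open})\ge\lambda(1-\varepsilon)\Pr(D),$$
which gives the claim.

*Case 2: node $i$ is not listed.* There are at most $KF$ draws, and each activates node $i$ with probability at most $p/N$. So $\Pr(W_k)\le\lambda$.

Reveal the draws and their outcomes one at a time, ordered by TS and then by channel. For each of the $KF$ pairs $\omega$ of a TS and a channel, define two events:

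- $A_\omega$: the pair is not part of an occupied seat, node $i$ has not yet been active in this frame, and it has not been drawn earlier in this TS.
- $D_\omega$: fewer than $J$ of the nodes listed just before $\omega$, each considered up to its removal, have requests in frame $s$.

On $A_\omega$, the draw activates node $i$ with probability $p/N$. By Property 1, this is conditionally independent of $D_\omega$ given what has been revealed.

Since the node is unlisted and $t_0<k\le G$, it has not been refreshed in frame $t_0$ or later. By Property 2, this first activity refreshes it, and it joins directly behind the nodes in the definition of $D_\omega$. Also, $D_\omega$ holds whenever frame $s$ is not busy. Therefore
$$\begin{aligned}\Pr(W_k,\ s\text{ open})&=\frac pN\sum_\omega\Pr(A_\omega\cap D_\omega)\\&\ge\frac pN\sum_\omega\Big(\Pr(\omega\text{ unoccupied})-\lambda-\frac KN-\Pr(s\text{ busy})\Big).\end{aligned}$$
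If frame $k$ is not busy, at most $J-1<\varepsilon Kw$ seats are occupied, so at least $(1-\varepsilon)KF$ pairs are unoccupied. The claim follows from (3). ∎

## Appendix B

We prove Lemma 4. Condition on $\mathcal H_k$, and assume that $W_k$ occurs. The variables $U_i(b)$ and the operative states of node $i$ in frames $b>k$ keep their original law. Let $P$ be the set of TSs of the window in which ST makes node $i$ active.

Fix $s\in(k,G]$ and write $d_j=d_j(s)$. For each $j$ with $k\le t_j\le s$, which forces $j\ge1$, define the event
$$C_{s,j}\triangleq\big\{U_i(b)\le M/d_{j-1}\text{ for some }b\text{ with }\min\{t_j,s-1\}<b\le s\big\}.$$
Let $C_s$ be the intersection of these events.

*Probability of $C_s$.* The event $C_{s,j}$ involves at least $d_j/2$ frames, all later than $k$. By the concavity of $1-e^{-u/\varepsilon}$ in $u$,
$$\Pr(C_{s,j})\ge1-\exp\Big(-\frac{Ld_j}{\varepsilon d_{j-1}}\Big)\ge(1-e^{-1/\varepsilon})\min\Big\{1,\frac{Ld_j}{d_{j-1}}\Big\}.$$
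Harris's inequality [12] states that decreasing events of independent random variables are positively correlated. The events $C_{s,j}$ are decreasing in the $U_i(b)$, and there are at most $G$ of them. Hence, by (3),
$$\Pr(C_s)\ge(1-\varepsilon)\,q(s).\tag{7}$$

*Consequence of $C_s$.* We claim that on $C_s$, either the node has a request in frame $s$, or every TS of frame $s$ is near $P$.

Suppose that it has no request. We show by induction on $j$ that, whenever $t_j\le s$, the node is active in a frame strictly between $t_j$ and $s$. If $t_j<k$, frame $k$ will do.

Otherwise, the induction hypothesis gives an activity in a frame $u\in(t_{j-1},s)$. We are done if $u>t_j$, so let $u\le\min\{t_j,s-1\}$. By Property 2, the node's age is at most $d_{j-1}$ in all the frames $u+1,\dots,s$. So $C_{s,j}$ gives it a request in some frame $b$ with $\min\{t_j,s-1\}<b\le s$. There is no request in frame $s$, so $t_j<b<s$, and the request was closed by an activity in one of the frames $b,\dots,s-1$. This completes the induction.

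It follows that $s$ is unmarked, and that the node was active in a frame $u<s$ such that $u,\dots,s$ are all unmarked. By typicality it harvests at most $\varepsilon B$ in these frames. This proves the claim.

*Throughput.* Condition also on all the $U_i(b)$. The set $\mathcal C$ of open frames $s$ for which $C_s$ holds is then fixed. In each of these frames, either the node is seated or every TS is near $P$. Let $A$ be the set of TSs of the window that are near $P$. We show that
$$\mathbb Ef(A)\ge(1-\varepsilon)\sum_{s\in\mathcal C}Y_i(s).\tag{8}$$

- *Case $w=1$.* A seated node is scheduled in every TS of the frame. So $A$ contains the set $\mathcal O_{\mathcal C}$ of operative TSs in the frames of $\mathcal C$. This set has the same law as the corresponding set $\mathcal O'_{\mathcal C}$ in the offline run, and $\mathcal O'_{\mathcal C}$ contains all the TSs of $S_i$ in those frames. By Lemma 1(a),
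$$\mathbb Ef(A)\ge\mathbb Ef(\mathcal O_{\mathcal C})=\mathbb Ef(\mathcal O'_{\mathcal C})\ge\sum_{s\in\mathcal C}Y_i(s).$$

- *Case $w>1$.* Here $w\le\varepsilon^2pB$. Each TS of a frame lies in a block of $\lfloor\varepsilon B\rfloor$ consecutive TSs of that frame. If the node is seated, it is scheduled at least $\lfloor\varepsilon B/w\rfloor\ge1/(2\varepsilon p)$ times in this block. Seats are assigned before the frame begins, so each TS in a frame of $\mathcal C$ belongs to $A$ with probability at least $1-e^{-1/(2\varepsilon)}\ge1-\varepsilon$. Since $S_i$ is independent of $A$, Lemma 1(a) gives (8).

By Lemma 1(b), the node's throughput in the window is at least
$$f(P)\ge\frac{f(A)-\varepsilon B}{1+2\varepsilon}.$$
Averaging (8) over the $U_i(b)$ and using (7) completes the proof. ∎

## Appendix C

We prove Lemma 5. The variables $s$ and $u$ range over $t_0+2,\dots,G$. Each factor of $q(s)$ is at least $d_j(s)/d_{j-1}(s)$. These ratios telescope, so $Q(s)\ge\lambda/G$. Define the finite quantities
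$$\Psi\triangleq\sum_s\frac1{Q(s)},\qquad\Lambda\triangleq\frac1\lambda+\frac{2\Psi}{L-1}.$$
We first show that
$$\#\{s:Q(s)\le z\}\le\Lambda z\qquad\text{for }0\le z<\lambda I.\tag{9}$$

If $q(s)=1$ and $Q(s)\le z$, then $1\le s-t_0-1\le z/\lambda$. There are at most $z/\lambda$ such frames.

Assign every other frame $s$ to the largest $j$ whose factor in $q(s)$ is less than one. Put $g_j=t_j-t_{j-1}$. Since $d_{j-1}(s)=g_j+d_j(s)$ and $Ld_j(s)<d_{j-1}(s)$, we have
$$g_j>(L-1)\,d_j(s)\ge4,\qquad\frac{Ld_j(s)}{d_{j-1}(s)}\ge\frac{(L-1)\,d_j(s)}{g_j}.$$

For $u\ge t_{j-1}$, let $Q_j(u)$ be defined like $Q(u)$, but with only the factors of index less than $j$. It is nondecreasing in $u$, and it equals $Q(u)$ for $t_{j-1}\le u<t_j$. The factors of $q(s)$ of index greater than $j$ equal one. Hence
$$Q(s)=Q_j(s)\,\frac{Ld_j(s)}{d_{j-1}(s)}\ge Q(t_j-1)\,\frac{(L-1)\,d_j(s)}{g_j}.$$

The values $d_j(s)$ are distinct positive integers. So the number of frames assigned to $j$ with $Q(s)\le z$ is at most
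$$\frac{z\,g_j}{(L-1)\,Q(t_j-1)}\le\frac{2z}{L-1}\sum_{t_{j-1}\le u<t_j}\frac1{Q(u)}.$$
The inequality holds because the sum has at least $g_j-2\ge g_j/2$ terms, each at least $1/Q(t_j-1)$. The ranges of these sums are disjoint for different $j$. Adding them proves (9).

We now use (9) to bound $\Psi$ itself:
$$\Psi=\int_0^{G/\lambda}\#\{s:1/Q(s)>v\}\,dv\le\frac G{\lambda I}+\int_{1/(\lambda I)}^{G/\lambda}\frac\Lambda v\,dv=\frac G{\lambda I}+\Lambda\ln(GI).$$
Since $G/I=O(\varepsilon^{-3})$, $\ln(GI)\le1/\varepsilon$ and $L=\varepsilon^{-4}$, this gives
$$\Lambda\le\frac{1+O(\varepsilon)}\lambda+O(\varepsilon^3)\,\Lambda.$$
Thus $\Lambda\le(1+O(\varepsilon))/\lambda$, and the lemma follows from (9). ∎
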